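# Cupid's Hidden Arrows: Identifying Sorting on Unobservables in Matching Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-to-one matching with transferable utility when partners have latent traits that interact, so that the joint surplus is not separable. The distribution of traits in each observed group is unknown. So is the surplus, which may be any bounded function of both partners' groups and traits. The remaining taste shocks are logit, with an unknown scale on each side. The data are tables of marriages by observed group, from markets that share these primitives and whose population sizes range over an open set. We prove that these data identify the entire model, up to units and labels, in the class of economies that satisfy two relevance conditions. No transfers, surplus shifters or proxies are needed. The conditions hold generically when the surplus is smooth and the traits are compactly supported, with dimension below explicit bounds given by the numbers of groups. If the ratio of the two scales is irrational, each group's expected utility is identified without either condition. With a known finite number of latent classes and at least three groups of men, finitely many generic markets identify almost every economy.

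## Introduction

In the theory of Becker (1973) and Shapley and Shubik (1972), complementarities in the joint surplus determine who marries whom. Many traits that could be complementary, such as ability, health or religiosity, are missing from the data. Most empirical work assumes that the missing traits of the two partners do not interact. Choo and Siow (2006) combined this *separability* assumption with logit taste shocks. Galichon and Salanié (2021, hereafter GS) showed that other distributions of shocks will do as well: if the distribution is known, the matching patterns identify the surplus and the expected utilities.

Two restrictions remain in GS. The analyst must know the distribution of the unobservables, at least up to a few parameters, and partners cannot sort on their unobservables. With one market there is no alternative, since a separable model fits every positive table exactly. GS suggest in their Appendix E.3 that variation in population sizes across markets could test restricted specifications. In a recent survey, Chiappori, Nguyen and Salanié (2026, Section 2) describe separability as an admission that the data are unlikely to say much about interactions between unobserved components.

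We show that tables from many markets can reveal these interactions completely. In our model each individual has a latent trait, whose distribution and dimension are unknown. The surplus is an unknown bounded function of the groups and traits of both partners. As in a mixed logit demand system, we keep logit shocks conditional on the traits. Our main result, Theorem 2, holds when these primitives are common to markets whose population sizes fill an open set. It identifies the trait distributions, the surplus and the relative scale of the shocks, in the class of economies that satisfy two relevance conditions. These conditions ask that traits leave a trace in the propensities to marry into the observed groups. Some such condition is necessary.

The source of identification is *displacement*. Suppose that a few men of group $x$ enter a market where women are scarce. The table records how many women of each group they marry. It also records which groups of men lose partners to them. This second piece of information depends on the latent traits of the women whom the newcomers marry. We show that it measures how the prospects of each latent type of newcomer would change with the composition of his rivals. We can then follow each latent type from one market to the next, as if we had a panel, and recover his surplus with each latent type of woman.

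Three further results complete the analysis.

- The relevance conditions hold generically for smooth surpluses and compactly supported traits. The dimension of men's traits must be less than the number of groups of women, and that of women's traits less than the number of groups of men minus two (Theorem 3).
- If the ratio of the scales of men's and women's shocks is irrational, the social surplus and the expected utility of each group are identified without any relevance condition (Theorem 4).
- With a known finite number of latent classes and at least three groups of men, finitely many generic markets identify almost every economy (Theorem 5).

The closest earlier result is due to Fox, Yang and Hsu (2018). They identify the distribution of unobserved complementarities from many small markets, using observed match-specific shifters of the surplus with large support. We have large markets and no shifter. Diamond and Agarwal (2017) show that one market with one-to-one matches does not identify a latent index model, while many-to-one matches do. Sinha (2018) and Gualdani and Sinha (2023) leave the distribution of shocks unspecified but keep separability. Chiappori, Salanié and Weiss (2017) use several cohorts in a parametric separable model. To our knowledge, no earlier result identifies interactions between unobservables from population sizes alone. Our class does not contain all separable models, since it is logit conditional on the traits.

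Several of our tools are borrowed. The displacement formula is a limiting form of a symmetry found by Decker, Lieb, McCann and Stephens (2013) and generalized by GS (Appendix D.2). The use of extreme markets is in the spirit of Chamberlain (1986). Fox, Kim, Ryan and Bajari (2012) recover a mixing distribution from the derivatives of a logit model, as we do in Lemma 1(ii). Our notion of equivalence is the weak isomorphism of graph limit theory (Borgs, Chayes and Lovász, 2010). Lemma 2 is a simple embedding result of the kind proved by Sauer, Yorke and Casdagli (1991) and Barański, Gutman and Śpiewak (2020). Theorem 5 uses a theorem of Sontag (2002).

**Notation and terminology.** Dropping a subscript denotes the corresponding vector, and $\mathbf 1$ is a vector of ones. We write $|\cdot|$ for the Euclidean norm, the associated operator norm, or the cardinality of a set. A *coupling* of two distributions is a joint distribution that has them as marginals. Primes refer to a second economy.

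## 1 Framework and Roadmap

### 1.1 The setting

Men belong to observed groups $x\in\mathcal X$ and women to observed groups $y\in\mathcal Y$. Both sets are finite, and $|\mathcal X|\ge2$. A market is described by its margins $r=(n,m)$, the positive masses of the groups.

A man of group $x$ has a trait $s\in S_x$, with distribution $P_x$. A woman of group $y$ has a trait $t\in T_y$, with distribution $Q_y$. The trait spaces are standard Borel spaces. Participants observe the traits and the analyst does not. A match generates the systematic surplus $\Phi_{xy}(s,t)$, where $\Phi_{xy}$ is a bounded Borel function. We write $K_{xy}=\exp\Phi_{xy}$.

Each individual also has logit shocks for singlehood and for the groups and traits of potential partners. Their scale is $\sigma$ for men and $\tau$ for women. We choose the unit of utility so that $\sigma+\tau=1$, with $0<\sigma<1$. Choo and Siow's specification has $\sigma=1/2$.

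An *economy* is a list $(\sigma,P,Q,\Phi)$, together with its trait spaces. All of it is unknown. Throughout, **the economy is the same in all markets and only the margins vary.**

### 1.2 Stable matching and social surplus

Let $\tilde\mu_{xy}(s,t)$ be the density of couples with respect to $P_x\otimes Q_y$. Let $\tilde\mu_{x0}(s)$ and $\tilde\mu_{0y}(t)$ be the densities of singles. The stable matching is the positive solution of

$$\tilde\mu_{xy}(s,t)=K_{xy}(s,t)\,\tilde\mu_{x0}(s)^\sigma\,\tilde\mu_{0y}(t)^\tau,\tag{1.1}$$

$$\tilde\mu_{x0}(s)+\sum_y\int\tilde\mu_{xy}(s,t)\,dQ_y(t)=n_x,\qquad \tilde\mu_{0y}(t)+\sum_x\int\tilde\mu_{xy}(s,t)\,dP_x(s)=m_y.\tag{1.2}$$

With finitely many traits, this is the heteroskedastic logit model of GS applied to the full types $(x,s)$ and $(y,t)$. A man's shock for type $(y,t)$ is centered at $\sigma\log Q_y(\{t\})$, and symmetrically for women. This normalization of $\Phi$ makes it harmless to split a trait into identical copies. For general traits, (1.1)–(1.2) is the continuous logit model (Dagsvik, 1994; Dupuy and Galichon, 2014), and we take these equations as the definition.

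The expected utilities of the full types are

$$\tilde u_x(s)=-\sigma\log\frac{\tilde\mu_{x0}(s)}{n_x},\qquad \tilde v_y(t)=-\tau\log\frac{\tilde\mu_{0y}(t)}{m_y}.$$

Their averages within groups are $u_x$ and $v_y$. The social surplus is $\mathcal W=\sum_xn_xu_x+\sum_ym_yv_y$.

The analyst observes only the group totals

$$\mu_{xy}(r)=\iint\tilde\mu_{xy}\,dP_x\,dQ_y,$$

and hence the masses of singles $\mu_{x0}(r)$ and $\mu_{0y}(r)$. We call $r\mapsto\mu(r)$ the *matching function*. The following properties are familiar from the finite case.

**Proposition 1 (Stable matching).** *In every economy:*

*(i) The stable matching exists and is unique, and the matching function is real-analytic on the positive orthant.*

*(ii) We have $\partial\mathcal W/\partial n_x=u_x$ and $\partial\mathcal W/\partial m_y=v_y$. If a constant $\phi$ is added to the surplus of every match, then $\partial\mathcal W/\partial\phi=\sum_{x,y}\mu_{xy}$.*

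We say that two economies are *observationally equivalent* if their matching functions agree on a nonempty open set of margins. By part (i), they then agree everywhere.

### 1.3 Labels and relevance

The names of the traits cannot be identified. The following definition removes this ambiguity.

**Definition 1.** Two economies are *the same up to labels* if $\sigma=\sigma'$ and there are couplings $\pi_x$ of $(P_x,P_x')$ and $\pi_y$ of $(Q_y,Q_y')$ such that, for all $x$ and $y$,

$$\Phi_{xy}(s,t)=\Phi'_{xy}(s',t')\quad\text{for }\pi_x\otimes\pi_y\text{-almost all }\big((s,s'),(t,t')\big).$$

With finitely many traits, this means that the economies differ by permutations within groups, once traits with identical surpluses have been merged.

**Example 1 (An invisible trait).** Let $s$ and $t$ be uniform on $\{-1,1\}$ in every group, and let $K_{xy}(s,t)=K^0_{xy}(1+\gamma st)$ with $-1<\gamma<1$. The solution $(\tilde\mu_{x0},\tilde\mu_{0y})$ of the economy with $\gamma=0$ remains the solution for every $\gamma$. The correlation of spouses' traits is $\gamma$, yet the matching function does not depend on it.

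To exclude such cases, we require that traits affect choices among observed groups. For a woman of type $(y,t)$, define

$$\kappa_{xy}(t)=\int K_{xy}(s,t)\,dP_x(s),\qquad \bar\kappa_y(t)=\sum_x\kappa_{xy}(t),\qquad p_y(t)=\Big(\frac{\kappa_{xy}(t)}{\bar\kappa_y(t)}\Big)_{x\in\mathcal X}.$$

We will see that $p_y(t)$ lists her probabilities of marrying into each group, when women are scarce and the groups of men have equal sizes. For a probability vector $p$, let $p^{-x}=(p_z/(1-p_x))_{z\ne x}$.

For a man of type $(x,s)$ and a vector $w=(w_z)_{z\neq x}$ of positive weights, define

$$c_{xy}(s,w)=\int\frac{K_{xy}(s,t)}{\sum_{z\ne x}w_z\kappa_{zy}(t)}\,dQ_y(t).\tag{1.3}$$

We call the vector $c_x(s,w)\in\mathbb R^{\mathcal Y}$ his *prospects*. When women are scarce and his own group is rare, it is in one-to-one correspondence with his probabilities of marrying into each group. The weights $w$ describe his rivals. Finally, let

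$$\operatorname{dist}_x(s,\hat s)=\sum_y\int|\Phi_{xy}(s,t)-\Phi_{xy}(\hat s,t)|\,dQ_y(t).$$

**Assumption 1 (Relevance of men's traits).** For each $x$ and $P_x$-almost every $s$, there is a finite $L(s)$ such that

$$\operatorname{dist}_x(s,\hat s)\le L(s)\,|c_x(s,\mathbf 1)-c_x(\hat s,\mathbf 1)|\quad\text{for }P_x\text{-almost every }\hat s.$$

**Assumption 2 (Relevance of women's traits).** For each $x$ and $y$, there is a Borel function $k_{xy}$ such that, $P_x\otimes Q_y$-almost everywhere,

$$K_{xy}(s,t)=\kappa_{xy}(t)\,k_{xy}\big(s,p_y^{-x}(t)\big).$$

Assumption 1 says that men with similar prospects in one reference market have similar surpluses. Assumption 2 says that women who choose alike among the groups other than $x$ also choose alike among the traits within $x$. It holds whenever $t\mapsto p_y^{-x}(t)$ is one-to-one on a Borel set of full measure, since the inverse is then Borel. Neither assumption requires the analyst to observe prospects or choice probabilities of any individual.

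### 1.4 Objectives and a roadmap

**First, we turn the market into a one-sided problem.** A rare group of men takes prices as given. Its marriages, and the marriages that it displaces, have simple limits (Proposition 2).

**Second, we follow latent types across markets.** These limits identify the distribution of the whole function $c_x(s,\cdot)$ under Assumption 1 (Theorem 1).

**Third, we recover the economy** under Assumptions 1 and 2 (Theorem 2).

**Fourth, we examine the requirements.** Theorem 3 gives generic conditions for the two assumptions. Theorem 4 shows what can be learnt about welfare without them, and Theorem 5 treats finitely many markets.

All proofs are in the Appendix.

## 2 Identification in the one-sided case: a rare group of men

### 2.1 Marriages and displacement

Let $g(\nu,A)$ be the positive root of $g^{1/\sigma}+gA=\nu$. Fix a group $x$, positive vectors $w$ and $\lambda$, and a number $\nu>0$. For small $\delta>0$, consider the margins

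$$r^\delta(\nu):\qquad n_x=\nu\delta^{1/\tau},\qquad n_z=w_z^{1/\sigma}\ \ (z\ne x),\qquad m_y=\delta\lambda_y.\tag{2.1}$$

Women are scarce in this market, and men of group $x$ are scarcer still. The rate $\delta^{1/\tau}$ is the one at which a man of group $x$ has nondegenerate chances of both marriage and singlehood.

After rescaling, men with trait $s$ marry women of type $(y,t)$ at the rate

$$g(\nu,\lambda\cdot c_x)\,\frac{\lambda_yK_{xy}(s,t)}{\sum_{z\neq x}w_z\kappa_{zy}(t)}.$$

Each of these women would otherwise have married into group $z$ with probability proportional to $w_z\kappa_{zy}(t)$. Multiplying the rate by this probability and integrating over $t$ produces a derivative of (1.3). This explains formula (2.4) below.

**Proposition 2 (Limit markets).** *In every economy, the following limits hold as $\delta\to0$.*

*(i) If $n_x=w_x^{1/\sigma}$ for all $x$ and $m_y=\delta$ for all $y$, then*

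$$\frac{\mu_{xy}}\delta\to\int\frac{w_x\kappa_{xy}}{w\cdot\kappa_y}\,dQ_y,\qquad \frac{\mu_{0y}}{\delta^{1/\tau}}\to\int(w\cdot\kappa_y)^{-1/\tau}\,dQ_y.\tag{2.2}$$

*(ii) For the margins (2.1), with $c_x$ evaluated at $(s,w)$,*

$$\frac{\mu_{xy}(r^\delta(1))}{\delta^{1/\tau}}\to\lambda_y\int g(1,\lambda\cdot c_x)\,c_{xy}\,dP_x,\tag{2.3}$$

*and for every $z\neq x$,*

$$\frac{\mu_{zy}(r^\delta(2))-\mu_{zy}(r^\delta(1))}{\delta^{1/\tau}}\to\lambda_yw_z\int\big[g(2,\lambda\cdot c_x)-g(1,\lambda\cdot c_x)\big]\frac{\partial c_{xy}}{\partial w_z}\,dP_x.\tag{2.4}$$

### 2.2 Following latent types across markets

By varying $\lambda$ in (2.3), we obtain the distribution of prospects for each $w$. These distributions are like repeated cross-sections: they do not tell us which man at $w$ is which man at $\hat w$. This is the usual obstacle when heterogeneity is multidimensional (see Hausman and Newey, 2016).

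Formula (2.4) supplies what is missing. It gives the average velocity, as $w$ moves, of the men who have any given prospects. Under Assumption 1, these men all move together. Their paths then solve a differential equation that is known from the data.

**Theorem 1 (Identifying men's prospects).** *Consider two observationally equivalent economies.*

*(i) They have the same $\sigma$ and, for each $y$, the same distribution $\bar Q_y$ of $p_y(t)$. For each $x$ and $w$, they have the same distribution $\rho_w$ of $c_x(s,w)$, and the same conditional mean Jacobian*

$$J_w(\xi)=\mathbb E\big[\nabla_wc_x(s,w)\,\big|\,c_x(s,w)=\xi\big]\quad\text{for }\rho_w\text{-almost every }\xi.$$

*(ii) If both satisfy Assumption 1, then for each $x$ there is a coupling $\pi_x$ of $(P_x,P_x')$ under which, almost surely, $c_x(s,w)=c_x'(s',w)$ for all $w$.*

## 3 Identification in the two-sided case

### 3.1 The surplus and the distributions of traits

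Theorem 1 gives us the function $w\mapsto c_{xy}(s,w)$ for each latent type of man. By (1.3), this is an integral transform of his surplus with the women of group $y$. Under Assumption 2 we can invert the transform, and we obtain $K_{xy}(s,t)$ up to the factor $\bar\kappa_y(t)$. That factor measures how much a woman gains from marriage in general. We recover its distribution, one conditional moment at a time, from the number of women who remain single.

**Theorem 2 (Identification without separability).** *Suppose that two economies satisfy Assumptions 1 and 2. Their matching functions agree on a nonempty open set of margins if and only if they are the same up to labels.*

*Remark 1.* The two economies need not have the same trait spaces. The number of traits, or their dimension, does not have to be known. Traits may be correlated with groups in any way that is compatible with the two assumptions.

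*Remark 2.* The proof uses the limit markets of Proposition 2. When the observed margins do not include them, they are reached by analytic continuation. The theorem is a uniqueness result, and it makes no claim about statistical precision.

*Remark 3.* Labels are identified separately in each group. To say that a man of group $x$ has the same trait as a man of group $z$ requires a convention that the data cannot supply.

The quantities of economic interest below do not depend on labels.

**Corollary 1.** *In the class of economies that satisfy Assumptions 1 and 2, the matching function on an open set identifies, at all margins:*

*(i) the distributions of $\tilde u_x$ and $\tilde v_y$ in each group, and the social surplus;*

*(ii) the mutual information between spouses' traits in each cell $(x,y)$, and in particular whether spouses sort on unobservables;*

*(iii) the same quantities and the matching table after any known constants are added to the functions $\Phi_{xy}$.*

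### 3.2 How demanding are the assumptions?

**Example 2 (No sorting on unobservables).** Let $\Phi_{xy}(s,t)=\varepsilon_{xy}(s)+\eta_{xy}(t)$, with bounded terms and traits of any dimension. Then $c_{xy}(s,\mathbf 1)$ is proportional to $\exp\varepsilon_{xy}(s)$, so Assumption 1 holds. The ratio $K_{xy}/\kappa_{xy}$ does not depend on $t$, so Assumption 2 holds. The Choo and Siow model is the case of constant terms.

The next result allows any smooth interaction between traits. It only perturbs terms in which one partner's trait interacts with the observed groups.

**Theorem 3 (Generic relevance).** *Let $S_x\subset\mathbb R^{d_1}$ and $T_y\subset\mathbb R^{d_2}$ be compact, with arbitrary distributions $P_x$ and $Q_y$, and suppose that*

$$d_1<|\mathcal Y|,\qquad d_2<|\mathcal X|-2.$$

*Let each $\Phi^0_{xy}$ be continuously differentiable on $\mathbb R^{d_1}\times\mathbb R^{d_2}$. Then for Lebesgue-almost all coefficients $(a_{xy},b_{xy})_{x,y}$, the economy with surplus*

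$$\Phi_{xy}(s,t)=\Phi^0_{xy}(s,t)+a_{xy}\cdot s+b_{xy}\cdot t$$

*satisfies Assumptions 1 and 2.*

The application in GS has 25 age groups on each side. With these numbers, Theorem 3 allows 24 latent dimensions for men and 22 for women.

### 3.3 Social surplus without relevance

In Example 1 the trait is invisible, but it does not affect welfare either. For almost all values of $\sigma$, group welfare is identified in every economy, whether or not its traits are.

By Proposition 1(ii), the social surplus is the integral of the number of marriages as a common surplus shifter $\phi$ rises from $-\infty$ to $0$. We do not observe such a shifter. When women are scarce, however, the market depends on two small quantities. One is $\delta$, which governs the fraction of men who marry. The other is $e^{-\phi/\tau}\delta^{\sigma/\tau}$, which governs the fraction of women who do not. If $\sigma/\tau$ is irrational, their effects can be told apart by varying $\delta$ alone.

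**Theorem 4 (Identifying welfare).** *Suppose that two economies are observationally equivalent and that $\sigma/\tau$ is irrational in one of them. Then they have the same social surplus $\mathcal W(r)$ and the same expected utilities $u_x(r)$ and $v_y(r)$ at all margins. Assumptions 1 and 2 are not needed.*

This argument relies on the exact logit form and does not suggest a practical estimator. It excludes $\sigma=1/2$, where we need Corollary 1.

## 4 Finitely many markets

In applications it is natural to give each group $N$ latent classes, all with positive weights. The parameter $\theta=(\sigma,P,Q,\Phi)$ then ranges over a connected open set $\Theta$ of dimension

$$D=1+(N-1)(|\mathcal X|+|\mathcal Y|)+N^2|\mathcal X||\mathcal Y|.$$

Economies with fewer classes are included, by duplicating classes. Let $\Theta_0$ be the set of parameters such that the $N$ vectors $c_x(s,\mathbf 1)$ are distinct for each $x$, and the $N$ vectors $p_y^{-x}(t)$ are distinct for each $(x,y)$.

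**Theorem 5 (Latent classes).** *Let $|\mathcal X|\ge3$. The set $\Theta_0$ has full Lebesgue measure in $\Theta$. Almost every list of margins $(r_1,\dots,r_{2D+1})$ has the following property: if $\theta\in\Theta_0$ and $\theta'\in\Theta$ generate the same tables in these markets, then they differ only by permutations of the classes within groups.*

Here identification is global, and no relevance condition is imposed on the alternative $\theta'$.

## Concluding Remarks

A single table cannot reveal sorting on unobservables. Under our assumptions, the response of the table to population sizes reveals all of it.

This conclusion has a price. The surplus must be bounded, the residual shocks must be logit, and the primitives must be stable across markets. The last requirement rules out selection into groups that varies with their sizes. We also expect the nonparametric problem to be severely ill-posed, and we have not derived rates of estimation. Two questions of identification remain open. We do not know whether Theorem 4 extends to rational values of $\sigma/\tau$. Nor do we know whether an economy that satisfies Assumptions 1 and 2 can be mimicked by one that violates them and has different welfare, which by Theorem 4 could happen only at such values.

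## Appendix

## A Proofs

We write $\alpha_x=\tilde\mu_{x0}^\sigma$ and $\beta_y=\tilde\mu_{0y}^\tau$, and

$$A_x=(K\beta)_x:=\sum_y\int K_{xy}\beta_y\,dQ_y,\qquad B_y=(K^\top\alpha)_y:=\sum_x\int K_{xy}\alpha_x\,dP_x.$$

Equations (1.1)–(1.2) become $\tilde\mu_{xy}=K_{xy}\alpha_x\beta_y$ and

$$\alpha_x^{1/\sigma}+\alpha_xA_x=n_x,\qquad \beta_y^{1/\tau}+\beta_yB_y=m_y.\tag{A.1}$$

Thus $\alpha_x=g(n_x,A_x)$ and $\beta_y=g^*(m_y,B_y)$, where $g^*$ is defined like $g$ with $\sigma$ and $\tau$ exchanged. The function $g$ is strictly increasing in its first argument, and its definition gives

$$g(n,A)\le\min\Big(n^\sigma,\frac nA\Big),\qquad \frac{\partial g}{\partial A}=-\frac{g}{A+g^{\tau/\sigma}/\sigma},\qquad g(\ell n,\ell^\tau A)=\ell^\sigma g(n,A)\ \ (\ell>0).\tag{A.2}$$

The same properties hold for $g^*$ with $\sigma$ and $\tau$ exchanged. Unless stated otherwise, $\|\cdot\|$ is the supremum norm over groups and traits. Note that $K$ is bounded above and away from zero.

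### A.1 Proof of Proposition 1

*Existence and uniqueness.* Any solution has $\alpha_x\le n_x^\sigma$ and $\beta_y\le m_y^\tau$. So $A$ and $B$ are bounded, and so are $\log\alpha$ and $\log\beta$. On the Banach space of bounded Borel functions, consider the map

$$\log\alpha\ \mapsto\ \log g\big(n,Kg^*(m,K^\top\alpha)\big).$$

The maps $\log\alpha\mapsto\log K^\top\alpha$ and $\log\beta\mapsto\log K\beta$ are 1-Lipschitz. By (A.2), so is $\log B\mapsto\log g^*(m,B)$. Since $g^*(m_y,\cdot)\le m_y^\tau$, the second argument of $g$ is bounded by a constant. On that range, (A.2) shows that the elasticity of $g$ in $A$ is at most some constant less than one in absolute value. The map is therefore a contraction, and (A.1) has a unique solution.

Iterating the contraction from a constant function shows two further facts, which we use below. Changing $\Phi$ on a null set leaves the solution unchanged almost everywhere. So does adding to the traits a component that does not enter $\Phi$.

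*Analyticity.* The left-hand sides of (A.1) are analytic functions of $(\log\alpha,\log\beta)$, and also of $\sigma$, $\Phi$ and, with finitely many traits, their weights. Differentiate them with respect to $(\log\alpha,\log\beta)$. Divide the men's equations by $\alpha^{1/\sigma}/\sigma+\alpha A$ and the women's by $\beta^{1/\tau}/\tau+\beta B$. The result is the identity plus an operator whose norm is at most

$$\max\left(\Big\|\frac{\alpha A}{\alpha^{1/\sigma}/\sigma+\alpha A}\Big\|,\ \Big\|\frac{\beta B}{\beta^{1/\tau}/\tau+\beta B}\Big\|\right)<1.$$

By the analytic implicit function theorem in Banach spaces, the solution is jointly analytic in $r$ and in these parameters.

*Part (ii).* Replace $\Phi$ with $\Phi+\phi$ and take differentials in $(r,\phi)$:

$$\sigma\,d\tilde\mu_{x0}=\tilde\mu_{x0}(\sigma\,d\log n_x-d\tilde u_x),\qquad \tau\,d\tilde\mu_{0y}=\tilde\mu_{0y}(\tau\,d\log m_y-d\tilde v_y),$$

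$$d\tilde\mu_{xy}=\tilde\mu_{xy}(d\phi+\sigma\,d\log n_x+\tau\,d\log m_y-d\tilde u_x-d\tilde v_y).$$

Integrate over traits and add all these equations. By (1.2) and $\sigma+\tau=1$, the left-hand sides sum to $\sigma\sum_xdn_x+\tau\sum_ydm_y$. The same terms appear on the right and cancel. What remains is

$$\sum_xn_x\,du_x+\sum_ym_y\,dv_y=\sum_{x,y}\mu_{xy}\,d\phi.$$

Hence $d\mathcal W=\sum_xu_x\,dn_x+\sum_yv_y\,dm_y+\sum_{x,y}\mu_{xy}\,d\phi$. ∎

### A.2 Proof of Proposition 2

All limits and orders of magnitude are uniform in the traits.

*Part (i).* Since $\beta_y\le\delta^\tau$, we have $A\to0$. Hence $\alpha_x\to w_x$ and $B_y\to w\cdot\kappa_y$, which is bounded away from zero. Then $\beta_y\le\delta/B_y=O(\delta)$, so that $\beta_y^{1/\tau}=o(\delta)$. Equation (A.1) now gives $\beta_y/\delta\to1/(w\cdot\kappa_y)$. Integrating $K_{xy}\alpha_x\beta_y$ and $\beta_y^{1/\tau}$ yields (2.2).

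*Part (ii).* Let $h=\delta^{\sigma/\tau}$, so that $\delta h=\delta^{1/\tau}$. Let $B_y^0=\sum_{z\ne x}w_z\kappa_{zy}$. We have $\alpha_x\le n_x^\sigma=O(h)$, and the argument of part (i) gives

$$\alpha_z\to w_z\ \ (z\neq x),\qquad B_y\to B_y^0,\qquad \frac{\beta_y}\delta\to\frac{\lambda_y}{B_y^0},\qquad \frac{A_x}\delta\to\lambda\cdot c_x.$$

The homogeneity in (A.2), with $\ell=\delta^{1/\tau}$, gives

$$\frac{\alpha_x}h=g\Big(\nu,\frac{A_x}\delta\Big)\to g(\nu,\lambda\cdot c_x).\tag{A.3}$$

Integrating $K_{xy}\alpha_x\beta_y$ yields (2.3).

Now let $\Delta$ denote the value at $\nu=2$ minus the value at $\nu=1$, and put $f=g(2,\cdot)-g(1,\cdot)$. Apply the mean value theorem to $g^*(\delta\lambda_y,\cdot)$. The intermediate point tends to $B_y^0$, so (A.2) gives

$$\Delta\beta_y=-\delta\big(\lambda_y(B_y^0)^{-2}+o(1)\big)\Delta B_y.\tag{A.4}$$

For $z\neq x$, the derivative of $g(n_z,\cdot)$ is bounded. Hence $\|\Delta\alpha_z\|=O(\|\Delta\beta\|)=O(\delta\|\Delta B\|)$, and

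$$\Delta B_y=\int K_{xy}\,\Delta\alpha_x\,dP_x+O(\delta\|\Delta B\|).$$

With (A.3), this implies $\|\Delta B\|=O(h)$, $\|\Delta\alpha_z\|=O(\delta h)$ and

$$\frac{\Delta B_y}h\to\int K_{xy}\,f(\lambda\cdot c_x)\,dP_x.$$

In $\Delta\mu_{zy}=\iint K_{zy}\,\Delta(\alpha_z\beta_y)\,dP_z\,dQ_y$, the term that contains $\Delta\alpha_z$ is $O(\delta^2h)$. By (A.4), the other term gives

$$\frac{\Delta\mu_{zy}}{\delta h}\to-\lambda_yw_z\int f(\lambda\cdot c_x(s,w))\left(\int\frac{K_{xy}(s,t)\kappa_{zy}(t)}{B_y^0(t)^2}\,dQ_y(t)\right)dP_x(s).$$

By (1.3), the inner integral is $-\partial c_{xy}/\partial w_z$. This proves (2.4). ∎

### A.3 Two integral transforms

**Lemma 1.** *Let $\chi$ be a finite signed measure.*

*(i) Suppose that $\chi$ has compact support in $(0,\infty)^d$. Let $f$ be a Borel function with $0<f(A)\le C/(1+A)$ for all $A>0$. If $\int f(\lambda\cdot\xi)\,d\chi(\xi)=0$ for all positive vectors $\lambda$, then $\chi=0$.*

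*(ii) Suppose that $\chi$ is supported on the simplex of probability vectors, and let $\zeta>0$. If $\int(w\cdot p)^{-\zeta}\,d\chi(p)=0$ for all $w$ near $\mathbf 1$, then $\chi=0$.*

**Proof.** (i) For $0<\zeta<1$, the number $\hat f(\zeta)=\int_0^\infty\ell^{\zeta-1}f(\ell)\,d\ell$ is positive and finite. By Fubini's theorem,

$$0=\int_0^\infty\ell^{\zeta-1}\int f(\ell\lambda\cdot\xi)\,d\chi(\xi)\,d\ell=\hat f(\zeta)\int(\lambda\cdot\xi)^{-\zeta}\,d\chi(\xi).$$

The last integral is an entire function of $\zeta$, so it vanishes for all $\zeta$. Taking $\zeta=0,-1,-2,\dots$ gives polynomials in $\lambda$ that vanish on an open set. All moments of $\chi$ are therefore zero, and $\chi=0$ by the Weierstrass theorem.

(ii) We have $\mathbf 1\cdot p=1$ on the simplex. So each partial derivative of the integral at $w=\mathbf 1$ is a nonzero multiple of the corresponding moment of $\chi$. Again all moments vanish. ∎

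### A.4 Proof of Theorem 1

*Part (i).* The two matching functions agree at all margins. Take $n=\mathbf 1$ and $m=\delta\mathbf 1$. By (2.2), $\log\mu_{0y}/\log\delta\to1/\tau$, so the economies have the same $\tau$ and $\sigma$. They therefore have the same function $g$, and all the limits in Proposition 2 agree.

The first limit in (2.2) equals $w_x\int p_x(w\cdot p)^{-1}\,d\bar Q_y(p)$. By Lemma 1(ii), the measure $p_x\,d\bar Q_y(p)$ is common to both economies. Summing over $x$ shows that $\bar Q_y$ is too.

The functions $g(1,\cdot)$ and $g(2,\cdot)-g(1,\cdot)$ satisfy the conditions of Lemma 1(i), by (A.2). For fixed $w$, prospects lie in a compact subset of $(0,\infty)^{\mathcal Y}$. So (2.3) determines the measure $\xi_y\,d\rho_w(\xi)$, and hence $\rho_w$. In the same way, (2.4) determines the $(y,z)$ entry of $J_w(\xi)\,d\rho_w(\xi)$, and hence $J_w$.

*Part (ii).* Fix $x$ and let $\Omega=[1/2,2]^{\mathcal X\setminus\{x\}}$. View $c_x(s,\cdot)$ as a random element of the separable Banach space $C^1(\Omega;\mathbb R^{\mathcal Y})$, with norm

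$$\|\gamma\|_1=\sup_\Omega|\gamma|+\sup_\Omega|\nabla\gamma|.$$

Let $\Pi$ be its distribution. Formula (1.3) and the boundedness of $\Phi$ give

$$\|c_x(s,\cdot)-c_x(\hat s,\cdot)\|_1\le C\operatorname{dist}_x(s,\hat s).$$

By Assumption 1, $\Pi$-almost every $\gamma$ is *good* in the following sense. It belongs to the support of $\Pi$, and for some finite $L>0$,

$$\|\gamma-\hat\gamma\|_1\le L\,|\gamma(\mathbf 1)-\hat\gamma(\mathbf 1)|\quad\text{for }\Pi\text{-almost every }\hat\gamma.$$

Let $\gamma$ be good, and take $w\in\Omega$ with $|w-\mathbf 1|\le1/(2L)$. For almost every $\hat\gamma$,

$$|\gamma(w)-\hat\gamma(w)|\ge|\gamma(\mathbf 1)-\hat\gamma(\mathbf 1)|-|w-\mathbf 1|\,\|\gamma-\hat\gamma\|_1\ge\frac{\|\gamma-\hat\gamma\|_1}{2L}.$$

It follows that $|\nabla\gamma(w)-\nabla\hat\gamma(w)|\le2L|\gamma(w)-\hat\gamma(w)|$. Taking expectations conditional on $\hat\gamma(w)=\xi$ gives

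$$|\nabla\gamma(w)-J_w(\xi)|\le2L\,|\gamma(w)-\xi|\quad\text{for }\rho_w\text{-almost every }\xi.\tag{A.5}$$

Let $\gamma'$ be good in the second economy, with constant $L'$. By part (i), it satisfies (A.5) with the same $\rho_w$ and $J_w$. So for each $w$ in a ball around $\mathbf 1$,

$$|\nabla\gamma(w)-\nabla\gamma'(w)|\le2L\,|\gamma(w)-\xi|+2L'\,|\gamma'(w)-\xi|$$

for $\rho_w$-almost every $\xi$. By continuity, this holds for every $\xi$ in the support of $\rho_w$. That support contains $\gamma'(w)$, because $\gamma'$ is in the support of $\Pi'$ and evaluation at $w$ is continuous. Choosing $\xi=\gamma'(w)$ gives

$$|\nabla(\gamma-\gamma')(w)|\le2L\,|(\gamma-\gamma')(w)|.$$

If $\gamma(\mathbf 1)=\gamma'(\mathbf 1)$, Gronwall's inequality along rays from $\mathbf 1$ shows that $\gamma=\gamma'$ on the ball.

Finally, $c_x(s,\mathbf 1)$ and $c_x'(s',\mathbf 1)$ have the same distribution. Draw their common value, and then draw $s$ and $s'$ independently from their conditional distributions given that value. Call this coupling $\pi_x$. Almost surely, $c_x(s,\cdot)$ and $c_x'(s',\cdot)$ are both good and they agree at $\mathbf 1$. They therefore agree near $\mathbf 1$, and at all positive $w$ since (1.3) is analytic in $w$. ∎

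### A.5 Proofs of Theorem 2 and Corollary 1

Suppose first that the economies are the same up to labels. Replace the trait spaces of both with $(S_x\times S_x',\pi_x)$ and $(T_y\times T_y',\pi_y)$. This only adds components that do not enter the surplus, and the two surpluses now agree almost everywhere. By Section A.1, so do the two stable matchings. This remains true after constants are added to the functions $\Phi_{xy}$. The matching table and the quantities in Corollary 1 are functionals of the stable matching that these operations leave unchanged. This proves the "if" part, and shows that the corollary follows from the "only if" part.

Suppose now that the economies are observationally equivalent. By Theorem 1, they share $\sigma$ and the distributions $\bar Q_y$, and we have couplings $\pi_x$ under which prospects agree.

**Step 1: the surplus up to one factor per woman.** By truncating, we may take the functions $k_{xy}$ and $k'_{xy}$ to be bounded above and away from zero. Assumption 2 and (1.3) give, for $P_x$-almost every $s$ and all $w$,

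$$c_{xy}(s,w)=\int\frac{p_x}{1-p_x}\,\frac{k_{xy}(s,p^{-x})}{w\cdot p^{-x}}\,d\bar Q_y(p)=\int\frac{k_{xy}(s,q)}{w\cdot q}\,d\chi_{xy}(q).$$

Here $\chi_{xy}$ is the image of the measure $\frac{p_x}{1-p_x}\,d\bar Q_y(p)$ under $p\mapsto p^{-x}$. It is finite, and it is the same in both economies. For $\pi_x$-almost every $(s,s')$, Lemma 1(ii) then shows that $k_{xy}(s,\cdot)=k'_{xy}(s',\cdot)$ holds $\chi_{xy}$-almost everywhere. Since $p_x/(1-p_x)>0$, this means that

$$k_{xy}(s,p^{-x})=k'_{xy}(s',p^{-x})\quad\text{for }\bar Q_y\text{-almost every }p.$$

Give men the trait space $(S_x\times S_x',\pi_x)$ in both economies, and write $s$ for its elements from now on. Put $\bar K_{xy}(s,p)=p_xk_{xy}(s,p^{-x})$. After changes on null sets,

$$K_{xy}(s,t)=\bar\kappa_y(t)\,\bar K_{xy}(s,p_y(t)),\qquad K'_{xy}(s,t')=\bar\kappa'_y(t')\,\bar K_{xy}(s,p'_y(t')),\tag{A.6}$$

with the same function $\bar K$. By the definition of $\kappa_{xy}$, we have $\int\bar K_{xy}(s,p)\,d\pi_x(s)=p_x$ for $\bar Q_y$-almost every $p$.

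**Step 2: the number of single women.** It remains to show that $(p_y,\bar\kappa_y)$ has the same joint distribution in both economies. Define

$$\omega_y(t)=\bar\kappa_y(t)^{-1/\tau},\qquad R_{yj}(p)=\mathbb E\big[\omega_y^{\,j}\,\big|\,p_y=p\big].$$

Take the margins of Proposition 2(i), and let $h=\delta^{\sigma/\tau}$. Norms of functions of $p$ are essential suprema under $\bar Q_y$, maximized over $y$. By (A.6), $B_y(t)=\bar\kappa_y(t)\bar B_y(p_y(t))$, where

$$\bar B_y(p)=\sum_x\int\bar K_{xy}(s,p)\,\alpha_x(s)\,d\pi_x(s)\ \to\ w\cdot p\quad\text{uniformly as }\delta\to0.\tag{A.7}$$

Let $e_y(t)=\tilde\mu_{0y}(t)/\delta$ be the probability that a woman stays single. Equation (A.1) gives $\beta_y=\delta(1-e_y)/B_y$. Since $\beta_y^{1/\tau}=\delta e_y$, we obtain

$$e_y=h\,\omega_y\bar B_y^{-1/\tau}\,(1-e_y)^{1/\tau}.$$

Thus $e_y=\psi(h\omega_y\bar B_y^{-1/\tau})$, where $\psi$ is the inverse of $e\mapsto e(1-e)^{-1/\tau}$. By Lagrange's inversion formula, $\psi$ has a convergent power series near zero, with coefficients

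$$\psi_j=\frac{(-1)^{j-1}}j\binom{j/\tau}{j-1},\qquad j\ge1.$$

None of them is zero, because $j/\tau>j-1$. Let $\bar e_y(p)=\mathbb E[e_y\mid p_y=p]$. For small $\delta$,

$$\bar e_y=\sum_{j\ge1}\psi_jh^jR_{yj}\,\bar B_y^{-j/\tau},\qquad \mu_{0y}=\delta\int\bar e_y\,d\bar Q_y,\tag{A.8}$$

$$A_x(s)=\delta\sum_y\int\bar K_{xy}(s,p)\,\frac{1-\bar e_y(p)}{\bar B_y(p)}\,d\bar Q_y(p).\tag{A.9}$$

The series converges uniformly, since $\omega_y$ and $1/\bar B_y$ are bounded.

**Step 3: induction on the moments.** Let $\Delta$ now denote the difference between the two economies. Fix $j\ge1$, and suppose that $\Delta R_{yi}=0$ for all $y$ and all $1\le i<j$.

By (A.7), $\alpha_x=g(n_x,A_x)$ and (A.9),

$$\|\Delta\bar B\|=O(\|\Delta A\|)=O\big(\delta\|\Delta\bar e\|+\delta\|\Delta\bar B\|\big).$$

So $\|\Delta\bar B\|=O(\delta\|\Delta\bar e\|)$. By (A.8) and the induction hypothesis,

$$\Delta\bar e_y=\psi_jh^j\,\Delta R_{yj}\,\bar B_y^{-j/\tau}+O(h\|\Delta\bar B\|)+O(h^{j+1}).$$

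Combining these two estimates gives first $\|\Delta\bar e\|=O(h^j)$, and then

$$\frac{\Delta\mu_{0y}}{\delta h^j}\ \to\ \psi_j\int\Delta R_{yj}(p)\,(w\cdot p)^{-j/\tau}\,d\bar Q_y(p).$$

The left-hand side is zero for every $\delta$ and $w$, and $\psi_j\ne0$. By Lemma 1(ii), $\Delta R_{yj}=0$ almost everywhere, for each $y$. This completes the induction.

The variable $\omega_y$ is bounded, so its conditional moments determine its conditional distribution. Hence $(p_y,\bar\kappa_y)$ has the same distribution in both economies. Choose a coupling $\pi_y$ under which these pairs are equal almost surely. By (A.6), $K_{xy}=K'_{xy}$ holds $\pi_x\otimes\pi_y$-almost everywhere. ∎

### A.6 Proof of Theorem 3

**Lemma 2.** *Let $F:\mathbb R^d\to\mathbb R^k$ be continuously differentiable, with $k>d$. Let $P$ be a distribution on a compact set $S\subset\mathbb R^d$. For almost every $k\times d$ matrix $a$ and $P$-almost every $s$, there is an $\epsilon>0$ such that*

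$$|F(\hat s)-F(s)+a(\hat s-s)|\ge\epsilon\,|\hat s-s|\quad\text{for all }\hat s\in S.$$

**Proof.** The set of pairs $(a,s)$ with this property is a countable union of closed sets. By Fubini's theorem, it is enough to fix $s$ and show that the property fails only on a null set of matrices.

If it fails, compactness leaves two possibilities. The first is that $\nabla F(s)+a$ has a nontrivial kernel, which happens on a null set since $k\geq d$. The second is that $F(\hat s)-F(s)+a(\hat s-s)=0$ for some $\hat s\ne s$. In that case, choose a coordinate $i$ with $\hat s_i\ne s_i$. The $i$-th column of $a$ satisfies

$$a_i=-\frac{F(\hat s)-F(s)+\sum_{l\ne i}a_l(\hat s_l-s_l)}{\hat s_i-s_i}.$$

With the other columns fixed, $a_i$ lies in the image of a continuously differentiable map from an open subset of $\mathbb R^d$ into $\mathbb R^k$. This image is a null set because $k>d$. Fubini's theorem and a union over $i$ complete the proof. ∎

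*Assumption 1.* Fix $x$ and all coefficients except $(a_{xy})_{y\in\mathcal Y}$. The denominator in (1.3) does not involve the latter, so

$$\log c_{xy}(s,\mathbf 1)=F_y(s)+a_{xy}\cdot s,$$

where $F$ is continuously differentiable and does not depend on them. Apply Lemma 2 with $k=|\mathcal Y|>d_1$. Prospects are bounded away from zero. So for almost all $(a_{xy})_y$ and $P_x$-almost every $s$, there is an $\epsilon>0$ with

$$|c_x(\hat s,\mathbf 1)-c_x(s,\mathbf 1)|\ge\epsilon\,|\hat s-s|\quad\text{for all }\hat s\in S_x.$$

Since $\operatorname{dist}_x(s,\hat s)\le C|\hat s-s|$, Assumption 1 holds for group $x$.

*Assumption 2.* Fix $x$, $y$ and a group $z_0\ne x$. For $z\notin\{x,z_0\}$,

$$\log\frac{\kappa_{zy}(t)}{\kappa_{z_0y}(t)}=F_z(t)+(b_{zy}-b_{z_0y})\cdot t,$$

where $F$ is continuously differentiable and does not depend on $b$. These ratios are functions of $p_y^{-x}(t)$. Apply Lemma 2 with $k=|\mathcal X|-2>d_2$. For almost all $b$, the map $p_y^{-x}$ is one-to-one on a Borel set of full measure. This gives Assumption 2 for the pair $(x,y)$.

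In both cases $F$ depends continuously on the coefficients held fixed, so the property in Lemma 2 defines a Borel set of coefficients and traits. Fubini's theorem and a finite union over groups prove the theorem. ∎

### A.7 Proof of Theorem 4

By Theorem 1(i), the economies have the same $\sigma$. Add a constant $\phi$ to the surplus of every match, keeping $K$ for the original $\exp\Phi$. Fix positive vectors $n$ and $\lambda$, and let $m=\delta\lambda$. Write

$$\beta=\delta e^{-\phi}b,\qquad h=e^{-\phi/\tau}\delta^{\sigma/\tau}.$$

The equilibrium equations become

$$\alpha^{1/\sigma}+\delta\,\alpha\,Kb=n,\qquad h\,b^{1/\tau}+b\,K^\top\alpha=\lambda.\tag{A.10}$$

Regard $\delta$ and $h$ as independent parameters. At $(\delta,h)=(0,0)$, the system has the solution $\alpha=n^\sigma$, $b=\lambda/K^\top\alpha$. Its derivative in $(\alpha,b)$ at that point is block triangular, and the diagonal blocks are multiplications by functions bounded away from zero. So (A.10) has a positive solution that is analytic in $(\delta,h)$ near the origin. For positive $\delta$ and $h$, this solution is the stable matching, by uniqueness.

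The total mass of single women is $\delta F(\delta,h)$, where

$$F(\delta,h)=h\sum_y\int b_y^{1/\tau}\,dQ_y$$

is analytic near the origin. Write $F-F'=\sum_{i,j\ge0}f_{ij}\delta^ih^j$. The data correspond to $\phi=0$, so

$$\sum_{i,j\geq0}f_{ij}\,\delta^{\,i+j\sigma/\tau}=0\quad\text{for all small }\delta>0.$$

Since $\sigma/\tau$ is irrational, the exponents are all distinct. Only finitely many of them lie below any bound. If some coefficient were nonzero, the one with the smallest exponent would dominate the sum as $\delta\to0$, which is impossible. Hence $F=F'$.

For each $\phi$, the two shifted economies therefore have the same mass of single women at the margins $(n,\delta\lambda)$ when $\delta$ is small. By Proposition 1(i), this extends to all $\delta>0$. Since $n$ and $\lambda$ are arbitrary, the total mass of marriages $M(\phi,r)$ is the same in both economies for all $\phi$ and $r$.

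As $\phi\to-\infty$ with $r$ fixed, $A$ and $B$ tend to zero uniformly, and so do all expected utilities. Proposition 1(ii) then gives

$$\mathcal W(r)=\int_{-\infty}^0M(\phi,r)\,d\phi=\mathcal W'(r).$$

Differentiating in $r$ gives $u_x=u_x'$ and $v_y=v_y'$. ∎

### A.8 Proof of Theorem 5

The complement of $\Theta_0$ is a finite union of sets of the form $\{c_x(s,\mathbf 1)=c_x(\hat s,\mathbf 1)\}$ or $\{p_y^{-x}(t)=p_y^{-x}(\hat t)\}$, for distinct classes. Each is defined by analytic equations on the connected set $\Theta$. It is therefore a null set unless the equations hold identically, and they do not:

- Adding a constant to $\Phi_{xy}(s,\cdot)$ changes $c_x(s,\mathbf 1)$ but not $c_x(\hat s,\mathbf 1)$.
- Adding a constant to $\Phi_{zy}(\cdot,t)$ for one $z\ne x$ changes $p_y^{-x}(t)$, since $|\mathcal X|\ge3$, but not $p_y^{-x}(\hat t)$.

We now use Theorem 2 of Sontag (2002), which states the following. Let $f(\theta,r)$ be a real-valued analytic function on a product of connected analytic manifolds, where $\theta$ has dimension $D$. Then almost every list $(r_1,\dots,r_{2D+1})$ is such that, for all $\theta$ and $\theta'$, the equalities $f(\theta,r_i)=f(\theta',r_i)$ for all $i$ imply $f(\theta,\cdot)=f(\theta',\cdot)$.

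By Section A.1, this applies to each cell $\mu_{xy}$. Intersect the resulting sets of lists over the cells. For almost every list, any two parameters with the same tables in these markets are observationally equivalent.

Let $\theta\in\Theta_0$ and $\theta'\in\Theta$ be such a pair. By Theorem 1(i), the distributions of $c_x(s,\mathbf 1)$ and of $p_y^{-x}(t)$ are the same under both parameters. Each has $N$ atoms, so $\theta'\in\Theta_0$ as well. Since there are finitely many classes, every parameter in $\Theta_0$ satisfies Assumptions 1 and 2. By Theorem 2, the two economies are the same up to labels.

The couplings of Definition 1 preserve the vectors $c_x(s,\mathbf 1)$ and $p_y(t)$, and these vectors are distinct across classes. So each coupling is supported on a permutation. ∎
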